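# Worst-case convergence rates for regularized unbalanced optimal transport: the role of the number of atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed finitely supported measures, Nenna, Pegon and Tocquec bound the distance between an entropic unbalanced transport plan and its limit by $O(\sqrt\varepsilon)$. We determine the largest value of this distance, up to constant factors and in every $\ell^p$ norm, over all non-negative integer costs and all measures of mass at most one with at most $N$ atoms. The result holds for $N$ large and $\varepsilon\log N$ small, and for a class of marginal penalties containing the Kullback–Leibler and quadratic divergences. In the Euclidean norm, the answer is $N^{3/2}\varepsilon\log\frac{e}{N^2\varepsilon}$ if $N^2\varepsilon\le1$, and $(\varepsilon\log(eN^2\varepsilon))^{1/4}$ otherwise. Thus the best constant in front of $\sqrt\varepsilon$ has order $\sqrt N$, and uniform accuracy in total variation requires $\varepsilon\ll N^{-2}$. Costs with values in $\{0,1\}$ attain the bounds. We also find the worst-case rate of the marginals over all non-negative costs.

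## Notations

- $\langle\cdot|\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|_p$ is the entrywise $\ell^p$ norm, $1\le p\le\infty$.
- For $\gamma\in\mathbb R^{\mathcal X\times\mathcal Y}$, the vector $A\gamma\in\mathbb R^{\mathcal X\sqcup\mathcal Y}$ lists the row and column sums. Its adjoint is $(A^*\xi)_{xy}=\xi_x+\xi_y$.
- Logarithms, positive parts $h^+$ and negative parts $h^-$ are taken entrywise, and $0\log0=0$.
- $C$ denotes a universal constant, which may change from line to line.
- The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the entropy function $\phi$.

## 1 Introduction

Let $\mu,\nu$ be positive weights on finite sets $\mathcal X,\mathcal Y$, let $q=(\mu,\nu)$, and let $c\ge0$ be a cost matrix. Unbalanced optimal transport [CPSV18, KMV16, LMS18] penalizes the marginals of a plan instead of prescribing them. Its entropic regularization is

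$$\boxed{\ \min_{\gamma\ge0}\ \langle c|\gamma\rangle+\tau\,\mathrm D_\phi(A\gamma\,|\,q)+\varepsilon\,\mathrm{Ent}(\gamma)\ }\tag{UOT$_\varepsilon$}$$

where $\tau>0$, $\mathrm D_\phi(\rho|q)=\sum_zq_z\phi(\rho_z/q_z)$ and $\mathrm{Ent}(\gamma)=\sum\gamma_{xy}(\log\gamma_{xy}-1)$. We write $\gamma(\varepsilon)$ for the solution. As $\varepsilon\to0$, it tends to the solution $\bar\gamma$ of $(\mathrm{UOT}_0)$ which minimizes $\mathrm{Ent}$.

For linear programs, and hence for discrete balanced transport, this convergence is exponentially fast [CS94]. Weed [Wee18] made the estimate explicit and nearly matched it by an example for the assignment problem. The exponent was later improved in [MÇM24]. For continuous marginals we refer to [CPT22, MS23, CGN26].

In the unbalanced case, the bias of the optimal value enters the complexity analysis of [PLH+20], and sampling errors are studied in [APP26]. The closest work is that of Nenna, Pegon and Tocquec [NPT25]. They state the rate $O(\sqrt\varepsilon)$ for the plans and the rate $O(\varepsilon)$ for the potentials, and their experiments suggest that the first one is not optimal. The constants in their proofs, and the range of $\varepsilon$ where the estimates apply, depend on the data.

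We ask which rates hold uniformly over problems of a given size. In the two statements below:

- $\tau=1$, and $\phi$ satisfies assumption (H) of Section 2, which covers both divergences tested in [NPT25];
- the suprema run over $|\mathcal X|,|\mathcal Y|\le N$ and positive $\mu,\nu$ of mass at most one;
- $N\ge N_0$ and $\varepsilon\log(eN)\le a_0$, where $N_0$ and $a_0>0$ depend only on $\phi$.

**Theorem A** (Special case of Theorems 4.2 and 5.1). *Over non-negative integer costs, for every $p\in[1,\infty]$,*

$$\sup\|\gamma(\varepsilon)-\bar\gamma\|_p\asymp\begin{cases}N^{1+\frac1p}\,\varepsilon\log\dfrac e{N^2\varepsilon}&\text{if }N^2\varepsilon\le1,\\[2mm] \big(\varepsilon\log(eN^2\varepsilon)\big)^{\frac12-\frac1{2p}}&\text{if }N^2\varepsilon\ge1.\end{cases}$$

*For each $(N,\varepsilon)$, one problem with $\mu=\nu$ and costs in $\{0,1\}$ attains this order for all $p$.*

Let $\rho(\varepsilon),\bar\rho$ be the marginals of the two plans, and $\xi(\varepsilon),\bar\xi$ their potentials.

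**Theorem B** (Theorem 4.1 and its converse). *Over all non-negative real costs,*

$$\sup\|\rho(\varepsilon)-\bar\rho\|_1\asymp\sup\big\langle\bar\xi-\xi(\varepsilon)\,\big|\,\rho(\varepsilon)-\bar\rho\big\rangle^{1/2}\asymp\begin{cases}N\varepsilon\log\dfrac e{N^2\varepsilon}&\text{if }N^2\varepsilon\le1,\\[2mm] \sqrt{\varepsilon\log(eN^2\varepsilon)}&\text{if }N^2\varepsilon\ge1.\end{cases}$$

For the quadratic divergence, the second quantity is the $L^2(q)$ distance between the potentials.

Within its range, Theorem A shows how far the primal estimate of [NPT25] can be improved for integer costs.

1. **Euclidean norm.** For fixed $b\in(\frac14,1)$, the best constant in $\|\gamma(\varepsilon)-\bar\gamma\|_2\le C_N\varepsilon^b$ has order $N^{2b-1/2}$, and $b=1$ is impossible. In particular the error is $\lesssim\sqrt{N\varepsilon}$, with equality of orders at $\varepsilon=N^{-2}$. If $C_N$ may only be a power of $\log N$, the best exponent is $\frac14$.

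2. **Maximum norm.** The error is $\lesssim\sqrt{\varepsilon\log N}$. Here $\frac12$ is the best exponent compatible with a polylogarithmic constant.

3. **Total variation.** The worst error tends to zero if and only if $N^2\varepsilon\to0$. In comparison, for balanced transport with uniform weights on $N$ points and integer costs, the $\ell^1$ distance to the optimal face is at most $2eNe^{-1/(N\varepsilon)}$ once $\varepsilon N\log(eN)\le1$ [Wee18, Corollary 1 and Lemma 4]. At $\varepsilon=N^{-2}$ our example has uniform weights. Its balanced error is therefore exponentially small, while its unbalanced error has order one.

The example also shows that the dual rate $O(\varepsilon)$ of [NPT25] needs an additional hypothesis (Remark 5.2). Our general theorems allow any $\tau$ and real costs, with integrality replaced by a gap condition on cycles.

For the upper bounds we regard $\gamma(\varepsilon)-\bar\gamma$ as a flow. Decomposing the difference of two optimizers into sign-compatible pieces is a classical way to prove proximity results, see for instance [HS90]. The exact logarithms come from a count of walks, which we turn into an entropy bound in the manner of Shannon and Parry [Par64]. Our example starts from the bidiagonal cost of [Wee18, Theorem 2]. We attach reservoirs of mass to the ends of that chain and widen every second link.

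**Outline of the paper.** Section 2 gives the setting and defines the rates. Section 3 proves the entropy estimate. Section 4 deduces the upper bounds, first for the dual and then for the primal trajectory. Section 5 constructs the extremal examples and proves Theorems A and B.

## 2 Discrete unbalanced optimal transport

### 2.1 The setting

Throughout, $N\ge2$, $|\mathcal X|,|\mathcal Y|\le N$, and the cost is finite and non-negative. The vectors $\mu,\nu$ are positive, and their masses are at most one but need not be equal. We assume:

> **(H)** $\phi$ is continuous on $[0,\infty)$ and $\mathcal C^2$ on $(0,\infty)$, with $\phi'(1)=0$ and $\phi''(t)\ge1/(1+t)$.

Both $\phi(t)=t(\log t-1)$ and $\phi(t)=\frac12(t-1)^2$ satisfy (H). We put $\mathrm F=\tau\mathrm D_\phi(\cdot|q)$, with one-sided derivatives on the boundary of the orthant.

By (H), $\phi'(t)\ge\log\frac{1+t}2$ for $t\ge1$. So $\mathrm F$ is superlinear and strictly convex, and its minimum is at $q$. It follows that $\gamma(\varepsilon)$ and $\bar\gamma$ exist and are unique.

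**Definition 2.1** (Cycle gap). The cost has *cycle gap at least* $\Delta>0$ if, for all distinct $x_1,\dots,x_j$ and distinct $y_1,\dots,y_j$, the sum
$$\sum_{i=1}^j\big(c_{x_iy_i}-c_{x_{i+1}y_i}\big),\qquad x_{j+1}=x_1,$$
is either zero or at least $\Delta$ in absolute value.

This condition does not involve the weights. Every cost satisfies it for some $\Delta$, and integer costs satisfy it with $\Delta=1$.

**Remark 2.2.** Plans admit no uniform rate without such a condition. Take $\mu=\nu=(\frac12,\frac12)$, with cost $0$ on the diagonal and $\varepsilon$ off it. Then $\bar\gamma$ is diagonal, whereas $\gamma_{12}(\varepsilon)=\gamma_{11}(\varepsilon)/e$ by symmetry.

### 2.2 Properties of the minimizers

We fix $\varepsilon>0$ and abbreviate
$$\gamma=\gamma(\varepsilon),\quad\sigma=\gamma-\bar\gamma,\quad\rho=A\gamma,\quad\bar\rho=A\bar\gamma,\quad\xi=-\nabla\mathrm F(\rho),\quad\bar\xi=-\nabla\mathrm F(\bar\rho).$$

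**Proposition 2.3.** *Assume (H) and $\varepsilon\log N\le\tau$.*

*(i) The plan $\gamma$ is positive, the potentials are finite, and*
$$c+\varepsilon\log\gamma=A^*\xi,\qquad\kappa:=c-A^*\bar\xi\ge0,\qquad\kappa=0\text{ on }\operatorname{supp}\bar\gamma.\tag{2.1}$$

*(ii) Both plans have mass at most $11$.*

*(iii) If $\rho',\rho''\ge0$ have $\ell^1$ norm at most $22$ and $\nabla\mathrm F$ is finite at both, then*
$$\langle\nabla\mathrm F(\rho')-\nabla\mathrm F(\rho'')\,|\,\rho'-\rho''\rangle\ge\frac\tau{50}\|\rho'-\rho''\|_1^2.\tag{2.2}$$

*Proof.* At a minimizer, the right derivative with respect to each entry is non-negative, hence not $-\infty$. It vanishes when the entry is positive. This gives (i).

If $\gamma_{xy}\ge N^{-2}$, then $\xi_x+\xi_y\ge-2\tau$. One endpoint $z\in\{x,y\}$ therefore satisfies $\phi'(\rho_z/q_z)\le1$, so $\rho_z\le5q_z$. These entries carry mass at most $5\|q\|_1\le10$, and the others carry at most $1$. The same argument applies to $\bar\gamma$, since $\bar\xi_x+\bar\xi_y\ge0$ on its support.

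By (H), the left side of (2.2) is at least $\tau\sum_z(\rho'_z-\rho''_z)^2/(q_z+\rho'_z+\rho''_z)$. The denominators sum to at most $46$, and the Cauchy–Schwarz inequality gives (iii). ∎

### 2.3 The rate functions

Define
$$g(t)=\begin{cases}t\log(e/t)&0\le t\le1,\\ \log(et)&t\ge1,\end{cases}\qquad R_p(s)=s\,\min\{N,1/s\}^{1/p}.$$
The function $g$ is continuous and increasing, and $g(t)/t$ decreases strictly from $+\infty$ to $0$. Hence there are unique positive numbers $\delta_*(\varepsilon)$ and $\delta(\varepsilon)$ such that
$$\tau\delta_*^2=\varepsilon g(N\delta_*),\qquad\min\{\tau\delta^2,\Delta\delta\}=\varepsilon g(N\delta).\tag{2.3}$$
In each equation, the left side is at most the right side exactly up to the solution. In particular $\delta_*\le\delta$, with equality when $\tau\delta\le\Delta$.

**Lemma 2.4.**

*(i) For $K\ge1$, we have $\delta_*(\varepsilon)\le\delta_*(K\varepsilon)\le K\delta_*(\varepsilon)$ and $R_p(s)\le R_p(Ks)\le KR_p(s)$.*

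*(ii) Let $\theta=N^2\varepsilon/\tau$. Then $N\delta_*\le1$ if and only if $\theta\le1$. Within a factor $2$, $N\delta_*$ equals $\theta\log(e/\theta)$ if $\theta\le1$, and $\sqrt{\theta\log(e\theta)}$ if $\theta\ge1$.*

*(iii) If $\varepsilon\log(eN)\le a\min\{\tau,\Delta\}$ with $a\le1$, then $\delta(\varepsilon)^2\le a$.*

*(iv) If $0<s\le1$ and $n=\min\{N,1/s\}$, then*
$$s\log\frac{eN}s\le\frac{2\log(en)}n\,g(Ns)\le2g(Ns).$$

*Proof.* Part (i) follows from $g(Kt)\le Kg(t)$ and the definitions.

For (ii), $t=N\delta_*$ solves $t^2=\theta g(t)$, so $t\le1$ exactly when $\theta\le1$. In that case $t=\theta\log(e/t)\ge\theta$, which gives $t\le\theta\log(e/\theta)$. This in turn gives $\log(e/t)\ge\frac12\log(e/\theta)$. If $\theta\ge1$, then $1\le\log(et)\le t$ yields $\sqrt\theta\le t\le\theta$, and we substitute these bounds in $t^2=\theta\log(et)$.

For (iii), comparing the two sides of (2.3) at $1$ shows that $\delta\le1$. Then $\min\{\tau,\Delta\}\delta^2\le\varepsilon g(N)=\varepsilon\log(eN)$.

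For (iv), put $t=Ns$. The left side equals $\frac tn(\log(e/t)+2\log n)$ if $t\le1$, and $\frac1n(\log(et)+2\log n)$ if $t\ge1$. ∎

## 3 Entropy of the difference of two plans

### 3.1 Flows without short cycles

Consider a directed graph on $n$ vertices, without loops or repeated arcs. Suppose that the arcs have lengths $\lambda\ge0$ and that every directed cycle has length at least $1$. An acyclic graph qualifies with $\lambda=0$.

For a flow $f\ge0$ on the arcs, let $o_v$ and $i_v$ be the outflow and inflow at $v$. Set
$$L=\|f\|_1,\qquad s=\sum_v(o_v-i_v)^+,\qquad D=s+\langle\lambda|f\rangle.$$

By the flow decomposition theorem [AMO93, Section 3.5], $f$ is a non-negative combination of simple directed paths, of total weight $s$, and of simple directed cycles. The cycles have total weight at most $\langle\lambda|f\rangle$. Therefore
$$\|f\|_\infty\le D,\qquad s\le L\le nD.\tag{3.1}$$

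**Lemma 3.1.** *If $f\neq0$, then*
$$\sum_{v\to v'}f_{vv'}\log\frac{o_v}{f_{vv'}}\le L\log\frac{30\,nD}L.$$

The obvious bound is $L\log n$. The lemma shows that a flow whose paths visit a fixed fraction of the vertices has bounded entropy per step.

*Proof.* Call a walk *short* if its length is less than $\frac12$. A short walk repeats no vertex. It is also determined by its set of vertices. Indeed, if two short walks visited two vertices in opposite orders, they would produce a closed walk of length less than $1$.

Fix $t>0$. Give each arc the weight $W_{vv'}=te^{-4nt\lambda_{vv'}}$, and each walk the product of its arc weights. By the preceding observation, for each $v$,
$$\sum_{\text{short walks from }v}t^{\#\text{arcs}}\le(1+t)^n\le e^{nt}.$$

A *block* is a walk which is not short but becomes short when its last arc is removed. The blocks starting at $v$ have total weight at most $e^{nt}\cdot nt\cdot e^{-2nt}\le\frac12$. Every walk is a sequence of blocks followed by a short walk, possibly without arcs. So the total weight $H_v$ of all walks from $v$ satisfies
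$$1\le H_v\le2e^{nt},\qquad H_v=1+\sum_{v'}W_{vv'}H_{v'}.$$

The kernel $P_{vv'}=W_{vv'}H_{v'}/H_v$ thus has row sums at most one. From $\log u\le u-1$ we get $\sum_{v'}f_{vv'}\log(o_vP_{vv'}/f_{vv'})\le0$. Summing over $v$,
$$\begin{aligned}\sum f_{vv'}\log\frac{o_v}{f_{vv'}}&\le L\log\frac1t+4nt\langle\lambda|f\rangle+\sum_v(o_v-i_v)\log H_v\\&\le L\log\frac1t+4ntD+L.\end{aligned}$$
Choose $t=L/(4nD)$ and use $4e^2<30$. ∎

### 3.2 Application to transport plans

Call a matrix $h$ a *part* of $\sigma$ if each $h_{xy}$ lies between $0$ and $\sigma_{xy}$. Its graph $G(h)$, on $\mathcal X\sqcup\mathcal Y$, has an arc $x\to y$ when $h_{xy}>0$ and an arc $y\to x$ when $h_{xy}<0$.

The matrix $|h|$ is a flow on $G(h)$. Its net outflow is $(Ah)_x$ at $x$ and $-(Ah)_y$ at $y$, so that $s=\frac12\|Ah\|_1$.

**Proposition 3.2.** *Assume (H) and $\varepsilon\log N\le\tau$. Let $h$ be a part of $\sigma$, and let $\lambda\ge0$ give length at least $1$ to every directed cycle of $G(h)$. Put $D=\frac12\|Ah\|_1+\sum\lambda_{xy}|h_{xy}|$. Then, for a universal constant $C_0\ge1$,*
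$$\|h\|_\infty\le D,\qquad\|h\|_1\le2ND,\qquad-\langle\log\gamma\,|\,h\rangle\le C_0\,g(ND).$$

*Proof.* The first two bounds are (3.1). For the third, assume $h\ne0$ and put $T=ND$. By Proposition 2.3, $L=\|h\|_1\le\min\{2T,22\}$.

We have $o_x=\sum_yh^+_{xy}$ and $i_x=\sum_yh^-_{xy}$. Since $h^+_{xy}\le\gamma_{xy}\le\rho_x$,
$$\begin{aligned}-\langle\log\gamma|h\rangle&\le\sum_{x,y}h^+_{xy}\log\frac1{h^+_{xy}}+\sum_xi_x\log\rho_x\\&=\underbrace{\sum_{x,y}h^+_{xy}\log\frac{o_x}{h^+_{xy}}}_{S_1}+\underbrace{\sum_xo_x\log\frac{\rho_x}{o_x}}_{S_2}+\underbrace{\sum_x(o_x-i_x)\log\frac1{\rho_x}}_{S_3}.\end{aligned}$$

All terms of the sum in Lemma 3.1 are non-negative, so $S_1\le L\log(60T/L)$. For the other sums we use
$$u\log(v/u)\le u\log(1/a)+av\qquad(u\ge0,\ v,a>0).\tag{3.2}$$
With $a=L/22$, it gives $S_2\le L\log(22/L)+L/2\le L\log(60/L)$. Thus
$$S_1+S_2\le L\log(3600\,T/L^2).$$

If $T\le1$, this bound equals $2L\log(2T/L)+L\log(900/T)$, which is at most $2T+2T\log(900/T)$. If $T\ge1$, it is at most $22\log(3600T)+1$. In both cases $S_1+S_2\le Cg(T)$.

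If $s=0$, then $S_3=0$. Otherwise put $d_x=o_x-i_x$, so that $d_x\le\rho_x\le11$. Both $\sum d_x^+$ and $\sum d_x^-$ are at most $s\le22$. Applying (3.2) with $v=1$ and $a=s/(22N)$ gives
$$S_3\le\sum_xd_x^+\log\frac1{d_x^+}+s\log11\le s\log\frac{22N}s+4s.$$
By Lemma 2.4(iv) applied to $s/22$, this is at most $Cg(Ns)\le Cg(T)$. ∎

The slack $\kappa$ provides suitable lengths. It vanishes wherever $\sigma<0$, because $\bar\gamma>0$ there. Hence every part $h$ satisfies
$$\langle\kappa|h\rangle=\sum\kappa_{xy}|h_{xy}|\ge0.\tag{3.3}$$

**Lemma 3.3.** *Assume (H) and $\varepsilon\log N\le\tau$. If $c$ has cycle gap at least $\Delta$, every directed cycle of $G(\sigma)$ has $\kappa$-length at least $\Delta$.*

*Proof.* Let $\chi$ equal $\operatorname{sign}\sigma$ on the cycle and zero elsewhere. Then $A\chi=0$, so the length of the cycle is $\langle\kappa|\chi\rangle=\langle c|\chi\rangle\ge0$. It suffices to exclude the value $0$.

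Suppose that $\langle c|\chi\rangle=0$. For small $t>0$, the plan $\bar\gamma+t\chi$ then solves $(\mathrm{UOT}_0)$. Its entropy is convex in $t$ and minimal at $t=0$, so $\langle\log(\bar\gamma+t\chi)|\chi\rangle\ge0$.

On the cycle, the entries of $\bar\gamma+t\chi$ lie strictly between those of $\bar\gamma$ and $\gamma$. By (2.1),
$$\langle\log(\bar\gamma+t\chi)|\chi\rangle<\langle\log\gamma|\chi\rangle=-\langle c|\chi\rangle/\varepsilon=0,$$
a contradiction. ∎

## 4 Uniform estimates for the regularized unbalanced problem

Starting from $\sigma$, repeatedly choose a directed cycle and decrease the flow along it until an arc disappears. This process ends with a decomposition into two parts of $\sigma$:
$$\sigma=h+h',\qquad G(h)\text{ acyclic},\qquad Ah'=0.$$
We put $s=\frac12\|Ah\|_1=\frac12\|\rho-\bar\rho\|_1$. The marginal penalty will control $h$, and the cycle gap will control $h'$. Set $K=13C_0$.

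### 4.1 The dual trajectory and the marginals

**Theorem 4.1.** *Assume (H) and $\varepsilon\log N\le\tau$. For every cost $c\ge0$,*
$$\frac\tau{50}\|\rho-\bar\rho\|_1^2\le\langle\bar\xi-\xi\,|\,\rho-\bar\rho\rangle\le C\tau\,\delta_*(\varepsilon)^2.$$

*Proof.* The first inequality is (2.2). By (2.1), (3.3) and Proposition 3.2 with $\lambda=0$,
$$\langle\bar\xi-\xi\,|\,Ah\rangle=-\langle\kappa|h\rangle-\varepsilon\langle\log\gamma|h\rangle\le C_0\varepsilon g(Ns).\tag{4.1}$$
Together they give $\tau s^2\le K\varepsilon g(Ns)$, and therefore
$$s\le\delta_*(K\varepsilon)\le K\delta_*(\varepsilon).\tag{4.2}$$
The right side of (4.1) is then at most $C_0K\varepsilon g(N\delta_*(\varepsilon))=C_0K\tau\delta_*(\varepsilon)^2$. ∎

### 4.2 The primal trajectory

**Theorem 4.2.** *Assume (H) and $\varepsilon\log N\le\tau$. If $c\ge0$ has cycle gap at least $\Delta$, then for every $p\in[1,\infty]$,*
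$$\|\gamma(\varepsilon)-\bar\gamma\|_p\le22\,R_p\big(\delta(K\varepsilon)\big).$$

*Proof.* By Lemma 3.3 and (3.3), Proposition 3.2 applies to $h'$ with $\lambda=\kappa/\Delta$ and $D'=\langle\kappa|h'\rangle/\Delta$. Since $Ah'=0$,
$$\Delta D'=\langle c|h'\rangle=-\varepsilon\langle\log\gamma|h'\rangle\le C_0\varepsilon g(ND').\tag{4.3}$$
Thus $D'\le\delta(K\varepsilon)$. By (4.2), also $s\le\delta(K\varepsilon)$. Propositions 3.2 and 2.3 give
$$\|\sigma\|_\infty\le s+D',\qquad\|\sigma\|_1\le\min\{2N(s+D'),22\}.\tag{4.4}$$
We conclude with $\|\sigma\|_p\le\|\sigma\|_1^{1/p}\|\sigma\|_\infty^{1-1/p}$. ∎

## 5 Extremal examples

### 5.1 A chain with narrow and wide layers

The next result shows that Theorem 4.2 is sharp in $N,\varepsilon,\tau,\Delta$ and $p$ simultaneously, up to constant factors on the error and on $\varepsilon$.

**Theorem 5.1.** *Assume (H). There are $M\ge1$, $N_0$ and $a_0>0$, depending only on $\phi$, with the following property. Let $N\ge N_0$ and $\varepsilon\log(eN)\le a_0\min\{\tau,\Delta\}$. Then there exist a positive probability vector $\mu=\nu$ on at most $N$ points and a cost with values in $\{0,\Delta\}$ such that $(\mathrm{UOT}_0)$ has a unique solution and*
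$$\|\gamma(\varepsilon)-\bar\gamma\|_p\ge\frac1{64}R_p\big(\delta(\varepsilon/M)\big)\qquad\text{for all }p\in[1,\infty].$$
*If $N\delta(\varepsilon/M)\le1$, the weights are uniform and the data depend only on $N$ and $\Delta$.*

In the example, moving mass along a chain changes the marginals only at its two ends, while the entropy rewards the move at every link. The wide layers increase this reward. The narrow layers concentrate the resulting error on few entries.

*Proof.* **Step 1: parameters.** Put
$$B=\max_{[1,2]}\phi'',\qquad C_1=13(B+1)^2+2,\qquad M=64C_1,$$
and write
$$\delta=\delta(\varepsilon/M),\qquad\eta=\min\{\tau\delta,\Delta\},\qquad n=\min\{N,1/\delta\},\qquad\Lambda=\varepsilon\log(eN/\delta).$$
By definition, $\varepsilon g(N\delta)=M\delta\eta$.

Take $a_0\le1$. Lemma 2.4(iii) gives $\delta^2\le a_0$, and Lemma 2.4(iv) gives $\Lambda\le2M\eta\log(en)/n$. We can therefore choose $N_0$ and $a_0$ so that
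$$n\ge8,\qquad\Lambda\le\eta/100.\tag{5.1}$$

**Step 2: the data.** Let
$$\ell=\lfloor n/4\rfloor,\qquad k=\lfloor N/(4\ell)\rfloor,\qquad w=1/(4\ell-1).$$
Then $\ell\ge n/8$, $k\ge\max\{1,N/(2n)\}$ and $w\ge1/n\ge\delta$. Take $\mathcal X=\mathcal Y=V_0\sqcup\dots\sqcup V_{2\ell}$, with the following layers.

| Layer $V_i$ | Number of points $k_i$ | Total mass |
|---|---|---|
| $i=0$ or $i=2\ell$ | $\ell$ | $\ell w$ |
| $i$ odd | $1$ | $w$ |
| $i$ even, $0<i<2\ell$ | $k$ | $w$ |

The measure $\mu=\nu$ is uniform within each layer. It has mass one and at most $4\ell k\le N$ atoms. If $N\delta\le1$, then $n=N$ and $k=1$, so every atom has weight $w$. Define
$$c_{xy}=\begin{cases}0&\text{if }x=y,\text{ or }(x,y)\in V_i\times V_{i+1}\text{ for some }0\le i<2\ell,\\ \Delta&\text{otherwise.}\end{cases}$$

The diagonal plan minimizes both the cost and the penalty. Every optimal plan therefore has zero cost and marginals $q$. Along such a plan the layer index never decreases, and its mean is the same under both marginals. So the plan is diagonal. Hence $\bar\gamma=\operatorname{diag}(\mu)$ is the only solution, and $\bar\xi=0$.

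**Step 3: a comparison plan.** Put $f=\delta/4$. Define $\hat\gamma$ to equal $f/(k_ik_{i+1})$ on $V_i\times V_{i+1}$ and $u_i/k_i$ on the diagonal of $V_i$, where $u_i=w-f$ for $0<i<2\ell$. At the ends we distinguish two cases.

- *Open chain, if $\tau\delta\le\Delta$.* Take $u_0=u_{2\ell}=\ell w$. Then $A\hat\gamma$ differs from $q$ only on the rows of $V_0$ and the columns of $V_{2\ell}$, by the factor $1+f/(\ell w)\le1+\delta$.
- *Closed chain, if $\tau\delta>\Delta$.* Take $u_0=u_{2\ell}=\ell w-f$, and put $\hat\gamma=f/k_0^2$ on the return block $V_{2\ell}\times V_0$. Then $A\hat\gamma=q$.

All other entries are zero. In both cases $\hat\gamma$ has mass at most $2$, and $\hat\xi=-\nabla\mathrm F(A\hat\gamma)$ satisfies $\|\hat\xi\|_\infty\le B\eta$.

Introduce
$$\Gamma=\log\frac{k(w-f)^2}{f^2}\ge\log k+2\log\frac3{n\delta}.$$
If $N\delta\le1$, then $\Gamma\ge\log(e/(N\delta))$ and $\ell\ge N/8$. If $N\delta\ge1$, then $\Gamma\ge\log(9N\delta/2)\ge\log(eN\delta)$ and $\ell\delta\ge1/8$. Either way $\Gamma\ell\delta\ge g(N\delta)/8$, and so
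$$\varepsilon\Gamma\ell f\ge M\delta\eta/32=2C_1\delta\eta.\tag{5.2}$$

**Step 4: a comparison potential.** Let $\zeta=\frac12\log(k(w-f))$. Set
$$\alpha_i=\beta_i=\begin{cases}\zeta&i\text{ even},\\ \log f-\zeta&i\text{ odd},\end{cases}$$
with the two exceptions $\beta_0=\alpha_{2\ell}=\log(k_0u_0)-\zeta$. Define $\pi_x=\varepsilon(\alpha_i-\log k_i)$ for a row $x\in V_i$, and $\pi_y=\varepsilon(\beta_i-\log k_i)$ for a column $y\in V_i$.

Each of $|\log f|$, $2|\zeta|$, $\log k_i$ and $|\log(k_0u_0)|$ is at most $\log(eN/\delta)$. Hence $\|\pi\|_\infty\le3\Lambda$.

Let $S$ be the set of the $\ell$ points in the odd layers. On the support of $\hat\gamma$, put $r=c+\varepsilon\log\hat\gamma-A^*\pi$. Direct substitution gives:

- $r_{vv}=\varepsilon\Gamma$ for $v\in S$;
- $|r-\Delta|\le9\Lambda$ on the return block of the closed chain, so that $0\le r\le2\eta$ there;
- $r=0$ on the rest of the support.

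**Step 5: comparison.** Put $d=A(\gamma-\hat\gamma)$. By (2.1),
$$\langle c+\varepsilon\log\gamma-A^*\pi\,|\,\gamma-\hat\gamma\rangle=\langle\xi-\hat\xi\,|\,d\rangle+\langle\hat\xi-\pi\,|\,d\rangle.\tag{5.3}$$
By (2.2), (5.1) and $\eta\le\tau\delta$, the right side is at most
$$-\frac\tau{50}\|d\|_1^2+(B+1)\eta\|d\|_1\le13(B+1)^2\frac{\eta^2}\tau\le13(B+1)^2\delta\eta.$$

We bound the left side from below, entry by entry. On the support of $\hat\gamma$, monotonicity of the logarithm allows us to replace $\log\gamma$ by $\log\hat\gamma$. The return block, when present, has $\hat\gamma$-mass $f$. So these entries contribute at least
$$\varepsilon\Gamma\sum_{v\in S}(\gamma_{vv}-w+f)-2\eta f.$$

Outside that support, $c-A^*\pi\ge\Delta-6\Lambda\ge2\Lambda$. For every $t>0$,
$$t(2\Lambda+\varepsilon\log t)\ge-\varepsilon e^{-2\Lambda/\varepsilon}\ge-\varepsilon\delta^2/N^2.$$
These entries thus contribute at least $-\varepsilon\delta^2\ge-\delta\eta$, since $\varepsilon\le\Lambda\le\eta$.

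Combining these bounds with (5.2), we obtain
$$\varepsilon\Gamma\sum_{v\in S}(\gamma_{vv}-w+f)\le C_1\delta\eta\le\tfrac12\varepsilon\Gamma\ell f.$$
Since $\bar\gamma_{vv}=w$ on $S$, this says that
$$\sum_{v\in S}(\bar\gamma_{vv}-\gamma_{vv})\ge\ell\delta/8.$$
Hölder's inequality on these $\ell$ entries gives $\|\sigma\|_p\ge\ell^{1/p}\delta/8\ge R_p(\delta)/64$. ∎

### 5.2 The sharp rates

We take $\tau=\Delta=1$ and decrease $a_0$ when needed. We then increase $N_0$ so that every $\varepsilon\le N^{-2}$ is admissible.

*Proof of Theorem A.* By Lemma 2.4(iii), $\delta(K\varepsilon)$ and $\delta(\varepsilon/M)$ are at most one. They therefore equal $\delta_*(K\varepsilon)$ and $\delta_*(\varepsilon/M)$. Theorems 4.2 and 5.1, with Lemma 2.4(i), show that the supremum has order $R_p(\delta_*(\varepsilon))$. This equals $N^{1/p}\delta_*$ if $N^2\varepsilon\le1$, and $\delta_*^{1-1/p}$ otherwise. Lemma 2.4(ii) gives the formula. ∎

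*Proof of Theorem B.* The upper bounds follow from Theorem 4.1 and Lemma 2.4(ii). For the lower bounds, take the example of Theorem 5.1, with $\delta=\delta_*(\varepsilon/M)$. By (4.4), $s+D'\ge\|\sigma\|_\infty\ge\delta/8$.

If $D'\ge\delta/16$, then (4.3) and the monotonicity of $g(t)/t$ and of $g$ would give
$$1\le\frac{C_0\varepsilon g(ND')}{D'}\le\frac{16C_0\varepsilon g(N\delta)}\delta=16C_0M\delta.$$
This fails when $a_0$ is small. Hence
$$\|\rho-\bar\rho\|_1=2s\ge\delta/8\ge\delta_*(\varepsilon)/(8M).$$
The other lower bound follows from (2.2). ∎

**Remark 5.2** (The dual rate). For $\varepsilon\le N^{-2}$, the example does not depend on $\varepsilon$. By (2.2), it satisfies
$$\|\xi(\varepsilon)-\bar\xi\|_\infty\ge\tfrac1{50}\|\rho(\varepsilon)-\bar\rho\|_1\gtrsim N\varepsilon\log\frac e{N^2\varepsilon}.$$
So the rate $O(\varepsilon)$ in [NPT25, Theorem B] does not hold as stated, even for the Kullback–Leibler divergence. The proof of Proposition 4.2 there uses that $\bar\gamma$ is positive on every saturated constraint. This strict complementarity fails on our blocks $V_i\times V_{i+1}$.

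Assuming strict complementarity would not change the orders in Theorems A and B, provided integrality is replaced by cycle gap at least $1$. Indeed, add $t(j-i)$ to the cost on $V_i\times V_j$, with $t>0$ small. This preserves the cycle sums and $\bar\gamma$, and leaves only the diagonal saturated. At fixed $\varepsilon$, the plan $\gamma(\varepsilon)$ is continuous in $t$.

**Remark 5.3** (An example on the line). For the open chain, the proof of Theorem 5.1 is unchanged if each end layer is a single atom of mass $\ell w$ and the non-zero costs are only assumed to be at least $\Delta$. For $N^2\varepsilon\le1$, the order in Theorem A is therefore also attained by the points $x_i=2i$ and $y_i=2i-1$, $0\le i\le2\ell$, with cost $|x-y|^2-1$.

### 5.3 Entropy relative to the product measure

The introduction of [NPT25] takes the entropy relative to $\mu\otimes\nu$, while its analysis uses the counting measure, as we have done.

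**Proposition 5.4.** *For the Kullback–Leibler and quadratic divergences, Theorems 4.1, 4.2, 5.1, A and B remain valid, with a larger universal $K$, when $\mathrm{Ent}(\gamma)$ is replaced by $\sum\gamma_{xy}\big(\log\frac{\gamma_{xy}}{\mu_x\nu_y}-1\big)$.*

*Proof.* The two entropies differ by $\langle\log q|A\gamma\rangle$. All solutions of $(\mathrm{UOT}_0)$ have the same marginals, so $\bar\gamma$ is unchanged. The first relation in (2.1) becomes
$$c+\varepsilon\log\gamma=A^*(\xi+\varepsilon\log q).$$
The mass bound follows as before, with the threshold $\mu_x\nu_y$ in place of $N^{-2}$. Section 3 and (4.3) are unaffected.

In (4.1) there is an extra term
$$\varepsilon\langle\log q\,|\,\rho-\bar\rho\rangle\le\varepsilon\sum_zb_z\log(1/q_z),\qquad b=(\bar\rho-\rho)^+.$$
We claim that $\bar\rho_z\le2\sqrt{q_z}$. For the quadratic divergence, (2.1) gives $\bar\rho_x/q_x+\bar\rho_y/q_y\le2$ on the support of $\bar\gamma$, so $\bar\rho_z\le2q_z$. For the Kullback–Leibler divergence, it gives $\bar\rho_x\bar\rho_y\le q_xq_y$ there. Then $\bar\rho_x^2=\sum_y\bar\rho_x\bar\gamma_{xy}\le q_x$, and likewise for columns.

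The extra term is thus at most $2\varepsilon\sum_zb_z\log(2/b_z)$, where $\sum_zb_z\le2s$. It vanishes if $s=0$. Otherwise, (3.2) with $v=2$ and $a=s/(22N)$, followed by Lemma 2.4(iv), bounds it by $C\varepsilon g(Ns)$. This proves the upper bounds.

For the lower bound, the right side of (5.3) gains the term $\varepsilon\langle\log q|d\rangle$. In the example $q_z\ge1/N$, so
$$\|\hat\xi-\pi+\varepsilon\log q\|_\infty\le B\eta+4\Lambda\le(B+1)\eta.$$
Step 5 and Section 5.2 then apply without change. ∎
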